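# Balancing Minimum Cost Link-Disjoint Paths: Tight Lower Bounds on Individual Path Delays

Claude

*Autonomous unpublished manuscript*

***Abstract*— The GCSDP(k) problem asks for k link-disjoint s-t paths of minimum total cost, each of delay at most T. Xiao, Thulasiraman, and Xue showed that replacing the individual bounds by the bound kT on the total delay leaves the optimal value of the linear programming relaxation unchanged. In their simulations the resulting paths seldom exceeded T by much. We determine how far this can be turned into a guarantee when the cost must stay optimal and k is part of the input. If every link has unit cost and unit delay, any minimum cost solution of a feasible instance has path delays at most kT. We prove that, unless P = NP, no polynomial time algorithm achieves optimal cost and path delays at most (k − ε)T, even on such networks that are acyclic or undirected. The task is also W[1]-hard with parameter k. On planar networks of these two kinds, delay $k^{1-\epsilon}T$ is NP-hard to achieve, even if the cost may exceed the optimum by the factor $1+1/k$. More generally, for $0<\epsilon\le a\le 1$, cost factor $1+k^{-a}$ together with delay factor $k^{a-\epsilon}$ is NP-hard to achieve on planar networks. The best earlier lower bound that we know of, for acyclic networks, is nearly logarithmic in k.**

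***Index Terms*— Link-disjoint paths, delay constraints, minimum cost flow, hardness of approximation, planar networks, branching programs**

## I. Introduction

This paper concerns the selection of k link-disjoint paths from a node s to a node t in a network whose links have costs and delays. The total cost is to be minimized, and the delay requirement takes one of two forms. In the CSDP(k) problem the total delay must be at most $kT$. In the GCSDP(k) problem every path must have delay at most $T$.

Xiao, Thulasiraman, and Xue [1] proved that the linear programming (LP) relaxations of the two problems have the same optimal value. They designed a simplex algorithm for the relaxation of CSDP(k), and found experimentally that its paths nearly meet the individual bounds as well. In the worst case, a bound on the total guarantees only delay $kT$ per path. We ask whether a better choice among the cheapest solutions, by any efficient method, can improve this guarantee.

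Approximation algorithms for the total delay problem are given in [2] and [3]. For individual bounds, Li, McCormick, and Simchi-Levi [4] showed that minimizing the longer of two disjoint paths is strongly NP-hard. Bley [5] showed that the cost of node-disjoint paths is hard to approximate when a hop bound must be met exactly. Minimizing the longest path among the solutions of minimum total length is known as the MinSum-MinMax problem. Fleischer et al. [6] studied it on acyclic networks with k fixed.

The lower bounds closest to ours are in [7] and [8]. Dokka and Goerigk [7] excluded every constant factor for multi-level bottleneck assignment, unless P = NP. Bhaskar et al. [8] deduced that the longest of k disjoint paths in an acyclic network cannot be approximated within $\log^{1-\epsilon}k$, unless NP has quasi-polynomial time algorithms. All solutions of these instances have the same total length, so the bounds also apply to the MinSum-MinMax problem.

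We raise the lower bound for the MinSum-MinMax problem, and for GCSDP(k) at optimal cost, to $k-\epsilon$. On planar networks we prove the bound $k^{1-\epsilon}$. Our results concern algorithms whose cost is optimal or close to it. They do not improve the bounds of [7] and [8] for the version in which cost is ignored.

Two ideas are borrowed. A chain of alternating links is used in [7] to copy one binary choice to many places, and our ladders work on the same principle. The bound $k-\epsilon$ relies on Barrington's theorem [9]. The additional ingredient is that the cost can hold a set of choices fixed along the network while the paths carrying those choices keep changing.

Section II gives the definitions and two simple upper bounds. Section III converts weighted networks into networks with unit costs and delays. Section IV introduces the components of both constructions. Section V proves the bound for planar networks, and Section VI proves that the factor k is optimal. Section VII summarizes the results and lists open problems.

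## II. Formulations and Upper Bounds

A network may be directed or undirected. A *k-system* is a set of k link-disjoint s-t paths. We write $C^*$ for the minimum cost of a k-system when delays are ignored. A k-system of this cost can be found in polynomial time [10]. In a *unit network* every link has cost 1 and delay 1.

The relaxation RELAX-CSDP(k) asks for a cheapest s-t flow of value k and total delay at most $kT$. The relaxation RELAX-GCSDP(k) asks for k flows of value 1, each of delay at most $T$, of least total cost. In both, the total flow on a link is at most 1.

*Definition 1:* A *$(\beta,\alpha)$-algorithm* returns, for every feasible instance of GCSDP(k), a k-system whose cost is at most $\beta$ times the optimum and whose paths all have delay at most $\alpha T$.

The next two properties use standard arguments. They are the upper bounds against which our results are measured.

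*Property 1:* Consider a unit network with $C^*\le kT$. Then CSDP(k) and both relaxations have optimal value $C^*$, and every path of a minimum cost k-system has delay at most $kT$.

*Proof:* By the integrality of minimum cost flows [11], all three values are at least $C^*$. A minimum cost k-system has total delay $C^*\le kT$, so its flow vector $x$ is feasible for CSDP(k) and RELAX-CSDP(k). Taking k copies of $x/k$ gives a solution of RELAX-GCSDP(k). ■

Every feasible instance of GCSDP(k) on a unit network has $C^*\le kT$. So any minimum cost flow algorithm is a $(1,k)$-algorithm on unit networks. The same holds for the algorithms discussed in [1], which return a minimum cost k-system in this case.

*Property 2:* In a unit network with m links, a minimum cost k-system whose largest delay is as small as possible can be found in time $m^{O(k)}$.

*Proof:* Replace each undirected link by two opposite links. A minimum cost flow never uses both. Let $y$ be optimal dual potentials for the minimum cost flow problem. By complementary slackness, every link $(u,v)$ of every minimum cost k-system satisfies $y_v-y_u\ge1$. The links satisfying this inequality form an acyclic network, and we keep only those on its s-t paths.

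Process the nodes in topological order. A dynamic programming state records, for each of the k paths, its link in the current cut and its delay so far. The k links must be distinct. There are $m^{O(k)}$ states and transitions. Among the final states with total delay $C^*$, choose one whose largest delay is least. ■

## III. Transformation to Unit Networks

We shall first build an acyclic network $G$ with nonnegative integer link weights $w$, in which s is first and t is last in a topological order. Label the nodes $0,2,4,\ldots,\Lambda$ in this order, and let $\pi(v)$ be the label of $v$. Put $M=k\Lambda$. The unit network $G'$ is obtained by replacing each link $(u,v)$ by a directed path with
$$M\,w(u,v)+\pi(v)-\pi(u)$$
links. This preserves planarity and acyclicity and leaves no parallel links. The size of $G'$ is polynomial when k and the weights are polynomially bounded.

We treat $G'$ and its undirected version together. From now on, paths in $G$ may traverse links in either direction. A path or k-system that uses links only in the forward direction is called *directed*.

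*Lemma 1:* Suppose that the minimum weight $W^*$ of a k-system in $G$ is attained by a directed k-system. Let $\tau$ be an integer with $W^*\le k\tau$, and put $T=M(\tau+1)$. The following hold in $G'$ and in its undirected version.

(a) $C^*=M(W^*+1)\le kT$.

(b) A directed k-system of weight $W^*$ whose paths have weight at most $\tau$ has cost $C^*$ and path delays at most $T$.

(c) For $\eta\ge0$, a k-system of cost at most $(1+\eta)C^*$ has weight at most $W^*+\eta(W^*+1)$.

(d) An s-t path of weight $\omega$ has delay greater than $\omega T/(\tau+1)$.

*Proof:* Along an s-t path the absolute differences of consecutive labels sum to at least $\Lambda$, with equality if the path is directed. So a path of weight $\omega$ has delay at least $M\omega+\Lambda$, and a k-system of weight $W$ has cost at least $MW+k\Lambda=M(W+1)$. Both bounds are equalities in the directed case. All four statements follow, using $0<\Lambda\le M$. ■

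## IV. Rails, Lanes, and Properties of Tight Sections

Fix integers $B\ge1$ and $1\le h\le N$, and let $k=B+h$. There are $B$ *rails* and $N$ *lanes*, together called *tracks*. A *section* consists of one link for each track, no two of which share an end node. Its lane links have weight 1 and its rail links have weight 0.

In our networks every section is a directed s-t cut. That is, it is the set of all links between some node set containing s and its complement containing t, and all these links point towards the complement.

A *step* connects the heads of the links of a section $K$ to the tails of the links of the next section $K'$, using links of weight 0. A track not mentioned in the description of a step is connected to itself by a single link. There are three kinds of steps.

1) **Ladder$(\lambda;b_1,\ldots,b_p)$**, for a lane $\lambda$ and distinct rails $b_1,\ldots,b_p$. For $1\le i\le p$, let $u_i$ be the head of rail $b_i$ in $K$ and $v_i$ its tail in $K'$. Let $u_{p+1}$ be the head of $\lambda$ in $K$ and $v_0$ its tail in $K'$. Add the links $(u_i,v_i)$ for $1\le i\le p$ and $(u_i,v_{i-1})$ for $1\le i\le p+1$. They form the zigzag
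$$v_0\leftarrow u_1\rightarrow v_1\leftarrow u_2\rightarrow\cdots\leftarrow u_p\rightarrow v_p\leftarrow u_{p+1}.$$

2) **Switch$(b_1,\ldots,b_p)$**, for $1\le b_i<B$. Connect each rail to itself by a directed path with $p$ interior nodes. For each $i$, identify the $i$th interior nodes of rails $b_i$ and $b_i+1$. The resulting node is called a *switch at $b_i$*.

3) **Relabel$(\rho)$**, for a permutation $\rho$ of the rails. Connect rail $b$ of $K$ to rail $\rho(b)$ of $K'$.

*Lemma 2:* A k-system uses at least $h$ lane links of each section. If it uses exactly $h$, then it uses every rail link of the section, and each path crosses the section exactly once, in the forward direction.

*Proof:* Each of the $B+h$ paths crosses the section, which has only $B$ rail links. If exactly $h$ lane links are used, at most k links of the section are used in all. Each path then uses exactly one. ■

In the second case we call the section *tight*. Its *state* is the set $X$ of the $h$ lanes used.

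*Lemma 3:* If two consecutive sections are tight, they have the same state $X$, and the paths move between them as follows.

(a) In Ladder$(\lambda;b_1,\ldots,b_p)$, no path changes track if $\lambda\notin X$. If $\lambda\in X$, the path on $b_1$ moves to $\lambda$, the path on $b_i$ moves to $b_{i-1}$ for $i\ge2$, and the path on $\lambda$ moves to $b_p$.

(b) In Switch$(b_1,\ldots,b_p)$, for $i=1,\ldots,p$ in turn, the paths on rails $b_i$ and $b_i+1$ either keep their rails or exchange them.

(c) In Relabel$(\rho)$, the path on rail $b$ moves to rail $\rho(b)$.

All other paths keep their tracks. Conversely, for every $X$, each of these movements is realized by directed link-disjoint paths.

*Proof:* By Lemma 2, each path enters the step once and leaves it once. A path entering a single connecting link must follow it. This proves (c) and settles the tracks not involved in the step.

In a ladder, as many paths leave the zigzag as enter it, and all rails are used in both sections. So $\lambda$ is used in both sections or in neither. The zigzag is a tree, so flow conservation determines the net flow on each of its links. Each link carries at most one path, so this also determines which links are used. They are the links $(u_i,v_i)$ if $\lambda\notin X$, and the links $(u_i,v_{i-1})$ if $\lambda\in X$. Either set is a matching, which proves (a).

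In a switch step, the links on the rails form $p+1$ successive cuts of $B$ links each, and $B$ paths cross every one. So all these links are used in the forward direction. Two paths enter each switch and can leave it in either order, which proves (b). The converse is immediate from the constructions. ■

A ladder thus preserves the information that a lane is in use, although it changes the path that uses the lane.

## V. A Lower Bound for Planar Networks

We reduce from 3SAT [12]. The state will encode a truth assignment. A satisfying assignment lets all k paths take turns on the lanes. Any other state confines a small group of paths to the left side of the network, where they must use lanes repeatedly.

### A. Tests

Let the formula have variables $x_1,\ldots,x_n$, and take $N=2n$ and $h=n$. For a set $X$ of $n$ lanes, put
$$f_j(X)=|X\cap\{1,\ldots,j\}|,\qquad 0\le j\le 2n.$$
A *test* is a set of at most three pairs $(j,z)$ with $1\le j\le2n$ and $0\le z\le n$. The set $X$ *passes* the test if $f_j(X)=z$ for at least one of its pairs.

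For each variable $x_\nu$ we take the test $\{(2\nu,\nu)\}$. For each clause we take the test that contains $(2\nu-1,\nu)$ for each positive literal $x_\nu$ and $(2\nu-1,\nu-1)$ for each negative literal $\bar x_\nu$. Call all these tests $A_1,\ldots,A_q$.

A set $X$ passes the variable tests iff it contains exactly one of $2\nu-1$ and $2\nu$ for every $\nu$. In that case declare $x_\nu$ true iff $2\nu-1\in X$. Then $f_{2\nu-1}(X)$ equals $\nu$ if $x_\nu$ is true, and $\nu-1$ otherwise. Hence some $X$ passes all the tests iff the formula is satisfiable.

### B. Rounds

Draw the sections one below another. A section is in *position* $j$ if its tracks, from left to right, are
$$\text{lanes }1,\ldots,j,\qquad\text{rails }1,\ldots,B,\qquad\text{lanes }j+1,\ldots,2n.$$
We pass from position $j$ to $j+1$ by Ladder$(j+1;1,\ldots,B)$, and from $j$ to $j-1$ by Ladder$(j;B,\ldots,1)$. Switch steps keep the position. All these steps can be drawn without crossings.

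At a tight section, number the paths $1,\ldots,k$ from left to right, and call these numbers *ranks*. In position $j$ the path on rail $b$ has rank $b+f_j(X)$. A path on a lane has rank at most $n$ or greater than $k-n$.

By Lemma 3(a), both of the above ladders preserve all ranks. A switch at $b$ in position $j$ allows the paths of ranks $g$ and $g+1$ to exchange ranks, where
$$g=b+f_j(X). \tag{1}$$
We say that this switch *opens gap* $g$.

Put $g_i=i(n+1)$ for $0\le i\le q$, and assume $B\ge g_q+1$. A *round* is the following sequence of steps, starting in position 0.

1) For $i=1,\ldots,q$:
   - Apply Switch$(g_{i-1}+1,\ldots,g_i-1)$.
   - Pass from position 0 to position $2n$. On reaching position $j$, apply Switch$(g_i-z)$ for each pair $(j,z)\in A_i$.
   - Return to position 0.
2) Pass to position $2n$, apply Switch$(g_q+1-n,\ldots,B-1)$, and return to position 0.

All switch indices lie between 1 and $B-1$. The number $\sigma$ of steps in a round is at most $(q+1)(4n+4)$ and does not depend on $B$.

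*Lemma 4:* Let $X$ be a set of $n$ lanes, and consider routings of a round in which all sections are tight with state $X$.

(a) If $X$ fails $A_i$, the same $g_i$ paths hold the ranks $1,\ldots,g_i$ throughout the round.

(b) If $X$ passes all tests, there is a directed routing in which the path starting with rank 1 ends with rank k, and a path starting with rank $r\ge2$ changes rank exactly once, to $r-1$.

*Proof:* We use (1) together with $f_0(X)=0$ and $f_{2n}(X)=n$. The first step of iteration $i$ opens the gaps $g_{i-1}+1,\ldots,g_i-1$, in this order. Part 2 opens the gaps $g_q+1,\ldots,k-1$, in this order. The switch for $(j,z)\in A_i$ opens gap $g_i+f_j(X)-z$. This differs from $g_i$ by at most $n$. It is therefore one of $g_1,\ldots,g_q$ iff $f_j(X)=z$, in which case it is $g_i$.

If $X$ fails $A_i$, gap $g_i$ is never opened, which proves (a). If $X$ passes all tests, the round contains switches that open the gaps $1,2,\ldots,k-1$ in this order. Exchanging the paths at these switches, and at no others, proves (b). ■

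### C. The Lower Bound

*Theorem 1:* Fix $0<\epsilon<1$. Given a unit network and integers k and $T$ with $C^*\le kT$, it is NP-hard to distinguish between the following cases.

(i) Some k-system of cost $C^*$ has all path delays at most $T$.

(ii) For every $a\in[\epsilon,1]$, every k-system of cost at most $(1+k^{-a})C^*$ contains a path of delay greater than $k^{a-\epsilon}T$.

This holds for planar acyclic networks and for planar undirected networks, with s and t on the outer face and all other nodes of degree at most 4.

*Proof:* Put
$$\tau=(2n+1)(\sigma+1),\qquad Z=14\,n\,\sigma\,g_q\,(\tau+1),\qquad k=Z^{\lceil1/\epsilon\rceil},$$
and $B=k-n$. Then $B\ge g_q+1$ and $k^\epsilon\ge Z$, and k is polynomial in the size of the formula.

Let $G$ consist of k rounds, the last section of each being the first section of the next. Using links of weight 0, join s to all tails of the first section and all heads of the last section to t. This network has polynomial size and the required structure.

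There are $k\sigma+1$ sections. By Lemmas 2 and 3, the minimum weight is $W^*=n(k\sigma+1)$, and a directed k-system attains it. Since $W^*\le k\tau$, Lemma 1 gives a unit network $G'$ and a bound $T$ with $C^*\le kT$.

*Case 1: The formula is satisfiable.* Choose $X$ passing all tests, and route every round as in Lemma 4(b). The resulting k-system is directed and has weight $W^*$. Over the k rounds, each path starts exactly one round with each rank. It can use a lane only in a round that it starts with a rank in
$$\{1,\ldots,n+1\}\cup\{k-n+1,\ldots,k\}.$$
There are $2n+1$ such rounds, each with $\sigma+1$ sections. So every path has weight at most $\tau$, and (i) follows from Lemma 1(b).

*Case 2: The formula is unsatisfiable.* Let $a\in[\epsilon,1]$, and take a k-system of cost at most $(1+k^{-a})C^*$. Since $W^*+1\le3n\sigma k$, Lemma 1(c) shows that its weight exceeds $W^*$ by at most
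$$D=3n\sigma k^{1-a}.$$
By Lemma 2, at most $D$ sections are not tight.

Call a round *clean* if all its sections are tight. A section belongs to at most two rounds, so at most $2D$ rounds are not clean. We have $2D\le k/2$ because $k^a\ge Z\ge12n\sigma$. We also have $2D+1\le7n\sigma k^{1-a}$. So there is a run of at least
$$\frac{k-2D}{2D+1}\ge\frac{k^a}{14n\sigma}$$
consecutive clean rounds.

By Lemma 3, the state $X$ is constant during this run. It fails some test $A_i$. By Lemma 4(a), the path of rank 1 always belongs to one fixed set of $g_i\le g_q$ paths. Every round has an interior section in position $2n$, and there the path of rank 1 is on a lane. So one of these paths has weight at least $k^a/(14n\sigma g_q)$. By Lemma 1(d), its delay is greater than $k^aT/Z\ge k^{a-\epsilon}T$. This proves (ii). ■

*Corollary 1:* Fix rationals $0<\epsilon\le a\le1$. Unless P = NP, GCSDP(k) has no polynomial time $(1+k^{-a},\,k^{a-\epsilon})$-algorithm on the networks of Theorem 1.

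*Proof:* We may assume $\epsilon<1$, since decreasing $\epsilon$ strengthens the claim. In case (i) the instance is feasible and its optimum is $C^*$. The algorithm then returns a k-system of cost at most $(1+k^{-a})C^*$ with delays at most $k^{a-\epsilon}T$. In case (ii) no such k-system exists. Running the algorithm up to its time bound and checking its output would separate the two cases. ■

For $a=1$, Property 1 shows that the exponent of k in the delay factor is best possible.

## VI. Optimality of the Factor k

In Section V the weight is confined to a small group of paths. Without planarity it can be confined to a single path. We use the following result.

*Barrington's Theorem [9]:* Let $\phi$ be a Boolean formula of depth $\delta$ built from two-input AND gates and NOT gates. In time polynomial in $4^\delta$ and the size of $\phi$, one can construct a cyclic permutation $\theta$ of $\{1,\ldots,5\}$ of order 5 and a sequence of at most $4^\delta$ instructions $(\lambda,\rho_1,\rho_0)$ with the following property. An instruction selects the permutation $\rho_1$ of $\{1,\ldots,5\}$ if variable $\lambda$ is true, and the permutation $\rho_0$ otherwise. Applying the selected permutations in order gives $\theta$ if $\phi$ is true, and the identity if $\phi$ is false.

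*Lemma 5:* Let $H$ be a graph on the vertices $1,\ldots,N$ that is not complete, let $1\le h\le N$, and let $B=5$. In polynomial time one can construct a sequence of steps, called a *block*, with the following property. If all sections of the block are tight, with state $X$, then the paths on the rails are permuted by a fixed 5-cycle $\theta$ when $X$ is a clique of $H$, and by the identity otherwise.

*Proof:* Let $x_\lambda$ be true iff $\lambda\in X$. Let $\phi$ be the conjunction of $\neg(x_\lambda\wedge x_\mu)$ over all pairs of distinct nonadjacent vertices $\lambda,\mu$. Written as a balanced formula, it has depth $O(\log N)$. Barrington's theorem therefore gives polynomially many instructions.

For distinct rails $b$ and $b'$, consider the three steps
$$\text{Ladder}(\lambda;b),\qquad\text{Ladder}(\lambda;b'),\qquad\text{Ladder}(\lambda;b).$$
If $\lambda\notin X$, no path changes track. If $\lambda\in X$, then by Lemma 3(a) the paths on $(\lambda,b,b')$ change as
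$$(p,p',p'')\to(p',p,p'')\to(p'',p,p')\to(p,p'',p').$$
So the three steps transpose the paths on $b$ and $b'$ exactly when $\lambda\in X$, and they return the path on the lane to its place.

To implement $(\lambda,\rho_1,\rho_0)$, first apply Relabel$(\rho_0)$. Then write $\rho_1\circ\rho_0^{-1}$ as a product of at most four transpositions, and implement each as above. ■

*Theorem 2:* Fix a rational $\epsilon>0$. Given a unit network and integers k and $T$ with $C^*\le kT$, it is NP-hard, and W[1]-hard with parameter k, to distinguish between the following cases.

(i) Some k-system of cost $C^*$ has all path delays at most $T$.

(ii) Every k-system of cost $C^*$ contains a path of delay greater than $(k-\epsilon)T$.

This holds for acyclic networks and for undirected networks.

*Proof:* Deciding whether a graph $H$ has a clique of size $h$ is NP-hard [12] and W[1]-hard with parameter $h$ [13]. We may assume that $H$ and $h$ are as in Lemma 5. Put $k=h+5$, and take $k-1$ copies of the block. Let $S$ be their total number of sections, and put
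$$Q=\lceil k(S+1)/\epsilon\rceil,\qquad\tau=Q+S.$$

For $i=1,\ldots,k$, *gate* $i$ consists of a link $e_i$ of weight $Q$ and $k-1$ parallel links of weight 0 from a node $y_i$ to a node $y_i'$. Block $i$ is placed between gates $i$ and $i+1$ and is attached by links of weight 0 as follows.

- In its first section, the tail of rail 1 is entered from the head of $e_i$. The tails of all other tracks are entered from $y_i'$.
- In its last section, the head of rail 1 is joined to the tail of $e_{i+1}$. The heads of all other tracks are joined to $y_{i+1}$.

Identify $y_1$ and the tail of $e_1$ with s. Identify $y_k'$ and the head of $e_k$ with t.

Each gate is a directed s-t cut with exactly k links, so every k-system uses all of $e_1,\ldots,e_k$. By Lemma 2, its weight is at least $W^*=kQ+hS$, with equality iff all sections are tight. By Lemma 3, a directed k-system attains this weight. Since $W^*\le k\tau$, Lemma 1 gives a unit network of polynomial size and a bound $T$ with $C^*\le kT$.

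*Case 1: $H$ has a clique $X$ of size $h$.* We construct directed paths $p_1,\ldots,p_k$ such that $p_i$ uses $e_i$. Start $p_1$ on $e_1$ and the other paths on the remaining links of gate 1. Suppose that $p_i$ uses $e_i$, where $i<k$. The other $k-1$ paths then arrive at $y_i'$. Send $p_i$ onto rail 1 of block $i$, and send $p_{i+1}$ onto rail $\theta^{-1}(1)\ne1$. Send the remaining $k-2=h+3$ paths onto the other three rails and the lanes of $X$.

Route the block with state $X$. By Lemma 5, $p_{i+1}$ leaves on rail 1 and continues to $e_{i+1}$, while the other paths continue to $y_{i+1}$. All sections are tight, and each path has weight at most $Q+S=\tau$. Lemma 1(b) gives (i).

*Case 2: $H$ has no clique of size $h$.* By Lemma 1(c) with $\eta=0$, a k-system of cost $C^*$ has weight $W^*$, so all sections are tight. Each path crosses each gate and each section exactly once. Hence the path on $e_i$ enters block $i$ on rail 1. The state of the block is not a clique, so by Lemma 5 this path also leaves on rail 1, and it continues to $e_{i+1}$.

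One path therefore uses all of $e_1,\ldots,e_k$. By Lemma 1(d), its delay is greater than
$$\frac{kQ}{Q+S+1}\,T=\Big(k-\frac{k(S+1)}{Q+S+1}\Big)T\ge(k-\epsilon)T.$$
This proves (ii). The reduction takes polynomial time and $k=h+5$, so both hardness claims follow. ■

*Corollary 2:* Fix $\epsilon>0$, and consider GCSDP(k) on acyclic unit networks or on undirected unit networks. Unless P = NP, there is no polynomial time $(1,k-\epsilon)$-algorithm. Unless FPT = W[1], there is no such algorithm with running time $F(k)\,m^{O(1)}$ for any computable function $F$, where m is the number of links.

*Proof:* Apply the argument of Corollary 1 to Theorem 2. ■

In case (i) of Theorems 1 and 2, the MinSum-MinMax optimum is at most $T$. So the lower bounds $k^{1-\epsilon}$ and $k-\epsilon$ also hold for the approximation ratio of that problem, on the respective classes of networks.

## VII. Summary

We determined how well individual delay bounds can be met at optimal cost on unit networks. Every minimum cost solution of a feasible instance meets them within the factor k, and the best balanced minimum cost solution can be found in time $m^{O(k)}$. Achieving the factor $k-\epsilon$ is NP-hard and W[1]-hard, on acyclic and on undirected networks. On planar networks the factor $k^{1-\epsilon}$ is NP-hard to achieve, and a polynomial lower bound survives any relative increase of the cost that is inverse polynomial in k.

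On all our instances the two relaxations of [1] have the same value as the integer CSDP(k) problem, so nothing is lost in rounding. The difficulty lies in choosing among solutions of equal, or nearly equal, cost and total delay. Unless P = NP, no pivot rule, stronger relaxation, or postprocessing can give a polynomial time method that keeps the cost optimal and improves the worst case delay factor to $k-\epsilon$.

Two questions are left open here. The first is whether planar networks admit a delay factor $o(k)$ at optimal cost. The second is whether the trade-off of Corollary 1 is tight for $a<1$. Our constructions give no lower bound when the cost may exceed the optimum by a fixed factor greater than 1.

## References

[1] Y. Xiao, K. Thulasiraman, and G. Xue, "Constrained shortest link-disjoint paths selection: A network programming based approach," *IEEE Trans. Circuits Syst. I*, vol. 53, no. 5, 2006.

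[2] A. Orda and A. Sprintson, "Efficient algorithms for computing disjoint QoS paths," in *INFOCOM*, 2004, pp. 727–738.

[3] L. Guo, K. Liao, H. Shen, and P. Li, "Efficient approximation algorithms for computing k disjoint restricted shortest paths," arXiv:1504.05519, 2015.

[4] C.-L. Li, S. T. McCormick, and D. Simchi-Levi, "The complexity of finding two disjoint paths with min-max objective function," *Discrete Appl. Math.*, vol. 26, no. 1, pp. 105–115, 1990.

[5] A. Bley, "On the complexity of vertex-disjoint length-restricted path problems," Konrad-Zuse-Zentrum Berlin, Preprint SC 98-20, 1998.

[6] R. Fleischer, Q. Ge, J. Li, and H. Zhu, "Efficient algorithms for k-disjoint paths problems on DAGs," in *AAIM*, 2007.

[7] T. Dokka and M. Goerigk, "The multi-level bottleneck assignment problem: Complexity and solution methods," arXiv:1910.12504, 2019.

[8] U. Bhaskar, K. Eickhoff, L. Kauther, J. Matuschke, B. Peis, and L. Vargas Koch, "On the approximability of train routing and the min-max disjoint paths problem," in *ESA*, 2025; arXiv:2507.03687.

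[9] D. A. Barrington, "Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹," *J. Comput. Syst. Sci.*, vol. 38, no. 1, pp. 150–164, 1989.

[10] J. W. Suurballe, "Disjoint paths in a network," *Networks*, vol. 4, no. 2, pp. 125–145, 1974.

[11] R. K. Ahuja, T. L. Magnanti, and J. B. Orlin, *Network Flows*. Prentice-Hall, 1993.

[12] M. R. Garey and D. S. Johnson, *Computers and Intractability: A Guide to the Theory of NP-Completeness*. Freeman, 1979.

[13] R. G. Downey and M. R. Fellows, "Fixed-parameter tractability and completeness II: On completeness for W[1]," *Theoret. Comput. Sci.*, vol. 141, pp. 109–131, 1995.
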